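# HALF-SAMPLE INTERVALS AND THE COST OF CHOOSING AMONG ESTIMATORS OF A CENTER OF SYMMETRY

Claude

*Autonomous unpublished manuscript*

Hartigan's half-sample interval for a center of symmetry is shown to be valid in finite samples, up to a sharp factor of two in the error probability, for every estimator that is equivariant under shifts and reflection. Smoothing parameters may be chosen from the data in any way that preserves this equivariance. We then find how many observations are needed to match, at every symmetric distribution, the best of $K$ arbitrary such estimators based on $n$ observations. Accuracy is measured at confidence $1-\delta$. For $K\ge2$, $\delta\le1/4$ and $n\ge8\log(3/\delta)$, the answer is of order $n\{1+\log K/(\log(1/\delta)+\log\log3K)\}$. For fixed $K\ge2$ it is asymptotic to $4n$ when $\delta\to0$ and $\log(1/\delta)=o(n)$. The intervals extend to regression with symmetric errors or a balanced random binary design.

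**1. Introduction.** The center of an unknown symmetric density with finite Fisher information can be estimated asymptotically as well as if the density were known [Stone (1975), Bickel (1982)]. In practice one has a list of estimators, indexed by a smoothing parameter, and must let the data decide among them. Jaeckel (1971) chose the trimmed mean with the least estimated variance, and Hsieh and Manski (1987) minimized a bootstrap estimate of risk. Faraway (1992) fitted log-splines with up to $K$ knots and kept the fit with the least estimated variance.

Faraway's simulations exposed two difficulties. The first is that the estimated variance cannot be trusted after the choice has been made: his nominal 95% intervals covered as little as 73.4% of the time. The second is that a long list defeats the selection rule. He recommended $K=2$ and called for further work on confidence intervals and on the theory of selection. Behind these difficulties lie two general questions. Can the accuracy of an arbitrary estimator be certified from the data? What does it cost to do as well as the best of several arbitrary estimators?

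Later work has mostly dealt with particular estimators or particular classes of densities. Jin (1992) proved efficiency with an empirically chosen number of knots. Mammen and Park (1997) and, in a white noise model, Dalalyan, Golubev and Tsybakov (2006) studied smoothing to second order. Lavancier and Rochet (2016) combined a fixed number of estimators, given a good estimate of their mean squared error matrix. Gupta, Lee and Price (2023) obtained finite sample bounds in terms of a smoothed Fisher information. Compton and Valiant (2025) and Wang and Gao (2026) compared with the known-density error under shape constraints.

Two finite sample methods come closer to our questions. Hartigan (1969) recomputed an estimator on subsets of the data and used the percentiles as confidence limits. His limits are exact for the mean and for monotone M-estimators, but the argument needs a monotonicity that a data-tuned estimator need not have. The HulC of Kuchibhotla, Balakrishnan and Wasserman (2024) accepts any median unbiased estimator. For confidence $1-\delta$, however, it divides the sample into about $\log_2(2/\delta)$ disjoint blocks.

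In Section 2 we show that Hartigan's interval needs only equivariance, at the price of a factor of two in the error probability. The proof uses Landau's (1953) bound on the scores of a tournament. Barber, Candès, Ramdas and Tibshirani (2021) applied that bound to prediction intervals, and Guan (2024) applied it to tests in linear models. Our observation is that the subsample values of any odd statistic define a tournament on the sign vectors. Section 3 treats regression. In Section 4 we determine the worst-case number of observations needed to match the best of $K$ equivariant estimators, to within absolute constants over the range stated above and with exact constants in two limits. Proofs are in the Appendix.

**2. The location case.** Let $X_1,\dots,X_N$ be independent, each symmetric about $\theta$. They need not be continuous or identically distributed. We call an estimator $T$ *equivariant* if, for all data $x$ and real $c$,

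$$T(x+c)=T(x)+c,\qquad T(-x)=-T(x).\tag{2.1}$$

Faraway's estimator, including its choice of knots, is equivariant for every $K$, provided percentiles and degenerate cases are handled symmetrically.

For $S\subset\{1,\dots,N\}$ let $T_S$ be an equivariant estimator computed from $(X_i:i\in S)$. It may be left undefined for a fixed collection of sets, which includes the empty set. Put

$$\begin{aligned}p^-(u)&=2^{-N}\#\{S:T_S\le u\text{ or }T_S\text{ is undefined}\},\\ p^+(u)&=2^{-N}\#\{S:T_S\ge u\text{ or }T_S\text{ is undefined}\}.\end{aligned}\tag{2.2}$$

The half-sample interval is $C_\alpha=\{u:p^-(u)>\alpha/2,\ p^+(u)>\alpha/2\}$.

THEOREM 2.1. *For every $N$, every such family $(T_S)$ and all $a\ge0$,*

$$P\{p^-(\theta)\le a\}\le2a,\qquad P\{p^+(\theta)\le a\}\le2a.\tag{2.3}$$

*Hence $P(\theta\in C_\alpha)\ge1-2\alpha$. The factor 2 cannot be reduced.*

There is no need to examine all subsets. Draw $R$ of them independently and uniformly, and take the $c$th smallest and $c$th largest values of $T_S$ as limits. Count an undefined value as $-\infty$ for the lower limit and $+\infty$ for the upper. By (2.3), $p^\pm(\theta)$ is stochastically at least as large as a uniform variable on $(0,1/2)$. Each limit therefore fails with probability at most

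$$2\int_0^1P\{\mathrm{Bin}(R,x)<c\}\,dx=\frac{2c}{R+1}.\tag{2.4}$$

For example, the range of 79 half-sample values has coverage at least 95%.

The factor 2 can be removed by a further randomization. Given $u$, form the $2^N$ samples obtained by reflecting some of the observations about $u$. Let $\pi^\pm(u)$ be the fraction of these for which $p^\pm(u)$ is no larger than its observed value, and put

$$C^*_\alpha=\{u:\pi^-(u)>\alpha/2,\ \pi^+(u)>\alpha/2\}.$$

Inverting a randomization test with an irregular statistic can in general give a set with remote pieces. Here the set is always contained in a half-sample interval.

To describe large samples, suppose that the $X_i$ are i.i.d. $F(x-\theta)$. Suppose also that $T_S$ is $\hat\theta_{|S|}$ applied to the subsample, where $\hat\theta_n$ is defined for all large $n$ and

$$\hat\theta_n-\theta=n^{-1}\sum_{i=1}^n\psi(X_i-\theta)+o_p(n^{-1/2}),\qquad E_F\psi=0,\quad0<\sigma^2=E_F\psi^2<\infty.\tag{2.5}$$

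Write $z_a=\Phi^{-1}(1-a)$.

THEOREM 2.2. *Let $0<\alpha<1$.*

(i) *In the setting of Theorem 2.1, $P(\theta\in C^*_\alpha)\ge1-\alpha$ and $C^*_\alpha\subset C_{\alpha/2}$.*

(ii) *Under (2.5), the endpoints of $C_\alpha$ are $\hat\theta_N\pm z_{\alpha/2}\sigma N^{-1/2}+o_p(N^{-1/2})$.*

(iii) *If in addition $F$ has finite Fisher information, the symmetric difference of $C^*_\alpha$ and $C_\alpha$ has Lebesgue measure $o_p(N^{-1/2})$.*

Part (ii) is essentially due to Hartigan (1975). For an adaptive estimator $\sigma^2=1/I(F)$, so both sets are asymptotically as short as the usual interval for known $F$. Their finite sample guarantees remain in force when (2.5) is a poor approximation or is false.

**3. The regression case.** Define $p^\pm$ and $C_\alpha$ as before, with $T_S$ computed from the cases in $S$. We consider two models.

(A) $Y_i=x_i'\beta+\varepsilon_i$ with a fixed design and independent errors, each symmetric about zero. The parameter is $\theta=c'\beta$. The estimators satisfy $T_S(y+xb)=T_S(y)+c'b$ and $T_S(-y)=-T_S(y)$. Whether $T_S$ is defined depends only on $S$ and the design.

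(B) $Y_i=\mu+\theta x_i+\varepsilon_i$, where the $x_i$ are i.i.d. Bernoulli$(1/2)$ and independent of the errors. The errors have any joint distribution. The estimators satisfy $T_S(x,y+a+bx)=T_S(x,y)+b$ and $T_S(1-x,y)=-T_S(x,y)$. Whether $T_S$ is defined depends only on $S$ and $(x_i:i\in S)$, and is unchanged by $x\mapsto1-x$.

THEOREM 3.1. *In either model, (2.3) and the bound (2.4) hold, and $P(\theta\in C_\alpha)\ge1-2\alpha$.*

Model (A) allows heteroscedastic errors and any number of nuisance coefficients. Model (B) is the design of Hsieh and Manski (1987) and Faraway (1992), and it includes their lognormal errors.

**4. The cost of choosing an estimator.** From now on the observations are i.i.d. $F(x-\theta)$, where $F$ is symmetric about zero and otherwise arbitrary. Let $T_1,\dots,T_K$ be equivariant estimators based on $n$ observations. Nothing else is assumed about them. The accuracy of the best one at confidence $1-\delta$ is

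$$r(F)=\min_{k\le K}\ \min\{r\ge0:P_F(|T_k-\theta|>r)\le\delta\}.$$

Fix a tolerance $A\ge1$. Let $N^*=N^*(n,K,\delta)$ be the least $N$ such that, for every list $T_1,\dots,T_K$, some estimator $\hat\theta$ based on $N$ observations satisfies

$$P\{|\hat\theta-\theta|>A\,r(F)\}\le\delta\qquad\text{for all }\theta\text{ and all symmetric }F.\tag{4.1}$$

The estimator need not be one of the candidates. It may be randomized, and it may use the list and the individual observations in any way.

THEOREM 4.1. *Let $K\ge2$, $0<\delta\le1/4$ and $n\ge8\log(3/\delta)$. The following hold for every $A\ge1$.*

(i) *If $\delta\to0$, $\log(1/\delta)=o(n)$ and $\log K=o(\log(1/\delta))$, then*

$$N^*/n\to4.$$

(ii) *There are absolute positive constants $c$ and $C$ such that*

$$c\kappa\le N^*/n\le C\kappa,\qquad\kappa=1+\frac{\log K}{\log(1/\delta)+\log\log3K}.$$

(iii) *If $K\to\infty$, $\delta\to0$ and $\log(1/\delta)=o(\log\log K)$, then*

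$$N^*/n\sim2\log K/\log\log K.$$

*The lower bounds remain true if $F$ is required to have an infinitely differentiable density.*

Since $A$ does not enter, (i) describes a sharp threshold. With slightly more than $4n$ observations one can equal the best candidate. With slightly fewer one cannot guarantee any prescribed multiple of its error, even when there are only two candidates.

The procedure attaining (i) has three steps. Put

$$D=\log(3/\delta),\qquad B=\lceil2n+2\sqrt{nD}+2D\rceil,$$

and let $N\ge B$.

STEP 1. Arrange the $N$ observations in a circle and form the $N$ windows of $B$ consecutive observations.

STEP 2. For window $i$ and candidate $k$, compute $p^\pm_{ik}(u)$ as in (2.2), using the $2^B$ subsets of the window. Here $T_S$ is $T_k$ applied to the first $n$ members of $S$, and is undefined if $|S|<n$. Set

$$W^\pm_k(u)=\prod_{i=1}^N\max\{p^\pm_{ik}(u),\delta\}^{1/B}.$$

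STEP 3. With $w=K^{-1/2}(\delta/D)^{N/(2B)}$, let

$$J=\{u:W_k^-(u)>w\text{ and }W_k^+(u)>w\text{ for all }k\}.$$

This is an interval. Take $\hat\theta$ to be its midpoint, or $X_1$ if it is empty or unbounded.

Intersecting intervals in this way follows Lepskii (1990). In our case no widths are known in advance, and Theorem 2.1 supplies them.

THEOREM 4.2. *For all $n,K\ge1$, $0<\delta\le1/4$, $N\ge B$ and every symmetric $F$,*

$$P\{\theta\in J\subset[\theta-r(F),\theta+r(F)]\}\ge1-4\sqrt K\,(4\delta D)^{N/(2B)}.\tag{4.2}$$

COROLLARY 4.3. *Let $K=1$. Let $N^\circ$ be the least $N$ such that every equivariant $T_1$ admits an interval $J$, based on $N$ observations, with*

$$P\{\theta\in J\subset[\theta-Ar(F),\theta+Ar(F)]\}\ge1-\delta$$

*for all $\theta$ and all symmetric $F$. If $\delta\to0$ and $\log(1/\delta)=o(n)$, then $N^\circ/n\to4$.*

In this limit, then, whatever accuracy an equivariant estimator has at a symmetric $F$ can be certified with about four times the data, by an interval valid for all symmetric distributions. This contrasts with the estimation of a density at a point, where adaptive estimators exist but adaptive intervals do not [Low (1997)]. The use of overlapping subsamples matters. We show after Lemma A.2 that a selection rule which sees only the candidates' values on disjoint blocks needs at least of order $\log(1/\delta)$ blocks.

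**5. Conclusion.** A data-driven choice of smoothing need not spoil the confidence interval. One repeats the whole procedure, selection included, on half-samples. Theorem 2.1 then applies however many knots or bandwidths were considered.

Theorem 4.1 concerns the worst list and the worst distribution. The densities in its lower bounds are concentrated near discrete sets, and a particular list, such as Faraway's, may cost less. Our constant $C$ in part (ii) is very large. We do not know the exact constant between the limits (i) and (iii), and we have not studied the small sample length of the intervals by simulation.

## APPENDIX

Lemma A.1 gives the results of Sections 2 and 3, and Theorem 4.2. Lemmas A.2 and A.3 are the lower bounds for Theorem 4.1. Lemmas A.4 and A.5 give a second procedure, needed when $K$ is very large.

LEMMA A.1. *For each $S\subset\{1,\dots,N\}$ let $t_S$ be an odd real function on $\{-1,1\}^S$, with $t_\emptyset=0$. For $e\in\{-1,1\}^N$ put $p(e)=2^{-N}\#\{S:t_S(e_S)\le0\}$. Then at most $2a\,2^N$ vectors $e$ have $p(e)\le a$.*

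PROOF. For two sign vectors let $S(e,e')=\{i:e_i\ne e_i'\}$. Write $e\preceq e'$ if $t_S(e_S)\le0$ for $S=S(e,e')$. On this set $e'_S=-e_S$, so at least one of $e\preceq e'$ and $e'\preceq e$ holds.

For fixed $e$, the map $e'\mapsto S(e,e')$ is a bijection onto the subsets. Hence exactly $2^Np(e)$ vectors $e'$ satisfy $e\preceq e'$.

Let $G=\{e:p(e)\le a\}$. The number of ordered pairs in $G\times G$ with $e\preceq e'$ is at least $|G|^2/2$ and at most $|G|\,a\,2^N$. □

PROOF OF THEOREMS 2.1 AND 3.1. In the location case write $X_i=\theta+e_i|X_i-\theta|$, with $e$ uniform and independent of the absolute values. Condition on the absolute values. Put $t_S=T_S-\theta$, or $t_S=0$ where $T_S$ is undefined. By (2.1), $t_S$ is an odd function of $e_S$. Lemma A.1, applied to $t_S$ and to $-t_S$, gives (2.3).

In model (A), $T_S-\theta=T_S(\varepsilon_S)$, and we use the signs of the errors. In model (B), $T_S-\theta=T_S(x_S,\varepsilon_S)$. There we condition on the errors and use $e_i=2x_i-1$.

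For sharpness, take normal observations and fix $j\ge2$. If $S$ meets $\{1,\dots,j\}$, let $T_S$ be the mean over the intersection. Otherwise let

$$T_S=X_i+(-1)^{|S|}M(X_i-X_{i'}),$$

where $i<i'$ are the first two members of $S$, and leave $T_S$ undefined if there are not two. Given $i$ and $i'<N$, the two parities of $|S|$ are equally frequent. Let $M\to\infty$ and then $N\to\infty$. On the event that $X_1,\dots,X_j$ all exceed $\theta$, we get $p^-(\theta)\to2^{-j-1}$. The same holds for $p^+(\theta)$ when all are below $\theta$. For $\alpha$ just above $2^{-j}$, the limiting probability of missing $\theta$ is thus at least $2\cdot2^{-j}$. □

PROOF OF THEOREM 2.2. (i) Given the absolute values, $\pi^\pm(\theta)$ are randomization $p$-values, which gives the coverage. For any data and any $u$, Lemma A.1 applied to reflections about $u$ gives $\pi^\pm(u)\le2p^\pm(u)$. Hence $C_\alpha^*\subset C_{\alpha/2}$.

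(ii) Let $S$ be uniform and independent of the data, and put $\xi_i=2I[i\in S]-1$. Given $S$ the subsample is i.i.d., and $|S|/N\to1/2$ in probability. So (2.5) gives

$$N^{1/2}(T_S-\hat\theta_N)=N^{-1/2}\sum_i\xi_i\psi(X_i-\theta)+o_p(1).$$

By Lindeberg's theorem the leading term is asymptotically $N(0,\sigma^2)$ given the data. Therefore

$$\sup_u\bigl|p^-(u)-\Phi\bigl(N^{1/2}(u-\hat\theta_N)/\sigma\bigr)\bigr|\to0\quad\text{in probability},\tag{A.1}$$

and likewise for $p^+$ with $1-\Phi$. This proves (ii).

(iii) Applying (2.5) to the reflected sample shows that $\psi$ is odd $F$-almost everywhere. So $N^{1/2}(\hat\theta_N-\theta)$ is asymptotically $N(0,\sigma^2)$ conditionally on the absolute values, in probability. By (A.1), the conditional law of $p^\pm(\theta)$ tends to the uniform. It follows that $\pi^\pm(\theta)-p^\pm(\theta)\to0$ in probability, and that $P_\theta(\theta\in C^*_\alpha\triangle C_\alpha)\to0$.

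By equivariance this probability does not depend on $\theta$. Finite information implies contiguity of shifts of order $N^{-1/2}$, so

$$P_\theta(\theta+hN^{-1/2}\in C^*_\alpha\triangle C_\alpha)\to0\quad\text{for each }h.$$

Integrate over $|h|\le H$ and use dominated convergence. Both sets lie in $C_{\alpha/2}$, whose endpoints are $\theta+O_p(N^{-1/2})$, so letting $H\to\infty$ finishes the proof. □

PROOF OF THEOREM 4.2. We use the following inequality of Finner (1992). If $Z_1,\dots,Z_N$ are nonnegative functions of independent variables, and each variable enters at most $B$ of them, then

$$E\prod_iZ_i^{1/B}\le\prod_i(EZ_i)^{1/B}.$$

Put $j=N/B$. By (2.3), for every $i$ and $k$,

$$E\frac1{\max\{p^\pm_{ik}(\theta),\delta\}}\le\int_0^{1/\delta}\min(1,2/y)\,dy=2+2\log\frac1{2\delta}\le2D.$$

Hence $E[1/W_k^\pm(\theta)]\le(2D)^j$, and Markov's inequality gives

$$P(\theta\notin J)\le2Kw(2D)^j.\tag{A.2}$$

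Now let $k$ attain $r=r(F)$. Let $q_i$ be the fraction of subsets of window $i$ for which $|S|<n$ or $T_S<\theta-r$. By Hoeffding's inequality, the fraction with $|S|<n$ is at most

$$\exp\{-(B-2n)^2/(2B)\}\le e^{-D}=\delta/3.$$

By symmetry $P(T_k<\theta-r)\le\delta/2$. Thus $E\max(q_i,\delta)\le2\delta$.

For every $u<\theta-r$ we have $W_k^-(u)\le\prod_i\max(q_i,\delta)^{1/B}$, and this product has expectation at most $(2\delta)^j$. The same argument applies to the right of $\theta+r$, so

$$P\{J\not\subset[\theta-r,\theta+r]\}\le2(2\delta)^j/w.\tag{A.3}$$

The right sides of (A.2) and (A.3) both equal $2\sqrt K(4\delta D)^{j/2}$. □

In the remaining lemmas, $n$, $K$ and $\delta$ satisfy the conditions of Theorem 4.1.

LEMMA A.2. *Put $\sigma=(n/8D)^{1/2}-1/2$. Then $N^*$ and $N^\circ$ are both at least $16\sigma^2z_\delta^2$.*

PROOF. For $j=0,1$ let $\theta_j=j/2$, and let $X_i$ be the integer nearest to $\theta_j+\sigma Z_i$, with $Z_i$ standard normal. This law is symmetric about $\theta_j$. The rounding error has mean zero and is bounded by $1/2$. Hoeffding's lemma and Hölder's inequality give

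$$Ee^{s(X_i-\theta_j)}\le e^{s^2(\sigma+1/2)^2/2}.$$

So, for $n$ observations,

$$P(|\bar X-\theta_j|\ge1/2)\le2e^{-D}=2\delta/3.$$

Let $T_j$ be the point of $X_1+j/2+\mathbb Z$ nearest to $\bar X$, or $\bar X$ itself in case of a tie. It is equivariant, and under the $j$th law it equals $\theta_j$ whenever $|\bar X-\theta_j|<1/2$.

Add independent noise with a smooth symmetric density on $[-\epsilon,\epsilon]$. For small $\epsilon$, under the $j$th law $P(|T_j-\theta_j|>\epsilon)\le\delta$. Choose $\epsilon$ so that also $A\epsilon<1/4$.

An estimator satisfying (4.1), for a list containing $T_0$ and $T_1$, gives a test between the two laws with both error probabilities at most $\delta$. So does an interval for $T_0$ as in Corollary 4.3, by asking whether it contains $1/2$. Under both laws the data are the same randomized function of a $N(\theta_j,\sigma^2)$ sample. The Neyman–Pearson lemma therefore requires $\Phi(-\sqrt N/(4\sigma))\le\delta$. □

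The same example, without the added noise, proves the remark about disjoint blocks. Since $\sigma\ge1/2$, no atom of $X_i$, and hence none of $\bar X$, exceeds $0.69$. Under either law a block has $0<\bar X<1/2$ with probability at least $(1-0.69-1/6)/2>0.07$, and then $(T_0,T_1)=(0,1/2)$. A rule that sees only these values on $m$ blocks errs under one of the laws with probability at least $0.07^m/2$.

LEMMA A.3. *Let $d=\lceil5/\delta\rceil$ and let $m\ge1$ be an integer. If $K^{1/m}\ge12d^6\sqrt m$, then $N^*>mn$.*

PROOF. Put $N=mn$, $b=\lceil d^2\sqrt N\rceil$ and $H=db/\sqrt n$, so that $1\le H\le2d^3\sqrt m$. Define $\beta\in(0,1)$ by $(1-\beta)^{-n}=K^{1/m}/d^2$.

*The distributions.* Take the following independent variables:

- a uniform sign $s$;
- an integer $V$ with probabilities $g(v)\propto(b-|v|)_+^2$;
- a label $\ell$, made up of a tag uniform on $\{1,\dots,d\}$ and independent Bernoulli$(\beta)$ bits $\ell(k,v)$ for $k\le K$ and $|v|<b$.

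Give each possible label a number $a_\ell\in(0,1/2)$, so that these numbers and 1 are linearly independent over the rationals. Let $G_0$ be the law of $s(V+a_\ell)$. This value determines $(s,V,\ell)$. Let $G_k$ be the law obtained when the bit $\ell(k,V)$ is reset to zero. Then

$$dG_k/dG_0=I[\ell(k,V)=0]/(1-\beta).$$

Let $F_k$ be $G_k$ convolved with a smooth symmetric density on $[-\epsilon/2,\epsilon/2]$. We take $A\epsilon<1/2$. We also take $2\epsilon$ smaller than every gap in the finite set of differences of support points of $G_0$.

*The candidates.* Let $T_k$ be the midrange of

$$U_k=\{u:|u-\bar X|\le H,\ \operatorname{dist}(X_i-u,\operatorname{supp}G_k)\le\epsilon/2\text{ for all }i\le n\},$$

or $\bar X$ if $U_k$ is empty. It is equivariant.

Sample from $F_k$ with $\theta=0$, and let $x_i=s_i(V_i+a_{\ell_i})$ be the observations before the noise is added. Since $|X_i|\le b$, Chebyshev's inequality gives $P(|\bar X|>H)\le d^{-2}$. The first three tags fail to be distinct with probability at most $3/d$. Exclude these two events. Then $0\in U_k$.

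If $u\in U_k$, there are $x_i'\in\operatorname{supp}G_k$ with $|x_i-x_i'-u|\le\epsilon$. By the choice of $\epsilon$, the differences $x_i-x_i'$ have a common value $y$, and $|y|\le3H$.

Suppose $y$ were not an integer. Its unique expansion in 1 and the $a_\ell$ would involve at most two labels, yet would involve $\ell_i$ for every $i$. This is impossible, because three tags differ. So $y$ is an integer, and $x_i'=s_i(V_i-s_iy+a_{\ell_i})$.

For a given integer $y\ne0$, this requires $|V_i-s_iy|<b$ and $\ell_i(k,V_i-s_iy)=0$ for all $i$. These bits were not reset, so the probability is at most $(1-\beta)^n$. Summing over $y$ gives at most $6H(1-\beta)^n\le1/d$. Hence $P(|T_k|>\epsilon)\le5/d\le\delta$, and $r(F_k)\le\epsilon$.

*The lower bound.* An estimator satisfying (4.1) has $|\hat\theta-\theta|<1/2$ with probability at least $3/4$, for every $F_k$ and every $\theta$.

Under $G_0^N$, given the $V_i$, the $K$ likelihood ratios $dG_k^N/dG_0^N$ are independent. Each has mean 1 and second moment $(1-\beta)^{-N}=Kd^{-2m}$. Their average has variance at most $d^{-2}$, so $K^{-1}\sum_kG_k^N$ is within $1/d$ of $G_0^N$ in total variation.

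Under $G_0$ shifted by an integer $\theta$, an observation is $(\theta+sV)+sa_\ell$. Here $sV$ has law $g$ and is independent of $(s,\ell)$. Also

$$\sum_v\bigl(\sqrt{g(v)}-\sqrt{g(v-1)}\bigr)^2=\frac6{2b^2+1}\le\frac3{b^2}.$$

By the Hellinger bound for products, the laws of $N$ observations for $\theta=1,\dots,d$ are each within $d\sqrt{3N}/b\le\sqrt3/d$ of the law for $\theta=0$. Adding the noise increases none of these distances.

The events $\{|\hat\theta-\theta|<1/2\}$, $\theta=1,\dots,d$, are disjoint. The probability of success, averaged over $k$ and these $\theta$, is therefore at most $(2+\sqrt3)/d<3/4$. This is a contradiction. □

The next lemma locates a point by means of few interval queries, in the spirit of Har-Peled's (2001) reduction for nearest neighbors. Fix $\theta$ and $h_*\ge0$. A *query* is a pair $(t,h)$ with $h>0$, answered yes or no. The answer is *correct* unless it is yes with $|t-\theta|\ge h$, or no with $h\ge h_*$ and $|t-\theta|\le h/2$.

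LEMMA A.4. *Suppose that one of $M$ given points is within $h_*$ of $\theta$. There is a search procedure, using neither $\theta$ nor $h_*$, with the following property. For some set $\mathcal Q$ of $O(\log^22M)$ queries, determined by the points, $\theta$ and $h_*$, the output is within $17h_*$ of $\theta$ whenever all queries in $\mathcal Q$ are answered correctly.*

PROOF. We first show how to decide whether $\theta>t$ when $\Delta=|t-\theta|>8h_*$. Let $\mathcal R$ consist of the powers of 2 that lie in $[|y-t|,8|y-t|]$ for some given point $y$. It has at most $4M$ members, and one of them lies in $[2\Delta,4\Delta)$.

The correct answer to $(t,h)$ is no for $h\le\Delta$ and yes for $h\ge2\Delta$. At most one member of $\mathcal R$ lies in between. With correct answers, bisection for the least $h\in\mathcal R$ answered yes thus follows one of at most two courses. Each uses $O(\log2M)$ queries and returns some $\rho\in(\Delta,4\Delta)$.

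Now ask $(t+i\rho/8,\rho/8)$ for $i=2,\dots,8$, and declare $\theta>t$ if any answer is yes. If $\theta>t$, one of these centers is within $\rho/16$ of $\theta$, and $\rho/8>h_*$. If $\theta<t$, all are further than $\rho/4$ from $\theta$. So the decision is right.

Next divide the line into the closed cells nearest to each distinct given point. Bisect among the cells along a fixed balanced tree, using the comparison above at each dividing point. If a comparison finds no $\rho$, go left. Output the point whose cell is reached.

Let $Z=[\theta-8h_*,\theta+8h_*]$. Consider the nodes of the tree whose intervals meet $Z$ and whose dividing points lie outside $Z$. Each contains an endpoint of $Z$, so there are at most four at each depth. Let $\mathcal Q$ contain the queries that their comparisons can make under correct answers.

If these queries are answered correctly, the current interval always meets $Z$. Indeed, a dividing point in $Z$ belongs to both halves, and at a dividing point outside $Z$ we move toward $\theta$. The final cell thus contains some $u\in Z$. The output is a nearest given point to $u$, so it is within $9h_*$ of $u$ and within $17h_*$ of $\theta$. □

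LEMMA A.5. *Let $m$ be an integer exceeding a suitable absolute constant, and let $1/2\le p<1-\delta$. Suppose $L=K^{1/(pm)}\le\sqrt m/\log m$. There is an estimator based on $(m+\lceil7\log m\rceil)n$ observations such that, for all symmetric $F$,*

$$P\{|\hat\theta-\theta|>r(F)\}\le m^{-2}+\exp\{-2m(1-\delta-p)^2\}.$$

PROOF. Divide the data into blocks of size $n$. Let $k_*$ attain $r=r(F)$, and put $h_*=r/17$.

Set aside $\lceil7\log m\rceil$ blocks. For each $k$ and each two of these blocks, list 18 equally spaced points running from one value of $T_k$ to the other. On a block, $T_{k_*}$ falls in each of $[\theta-r,\theta]$ and $[\theta,\theta+r]$ with probability at least $3/8$. So, except with probability $2(5/8)^{7\log m}=o(m^{-2})$, a listed point is within $h_*$ of $\theta$. The number $M$ of points satisfies $\log M=O(m\log m)$. Condition on these blocks, so that the set $\mathcal Q$ of Lemma A.4 is fixed.

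Let $Y_{ik}$ be the value of $T_k$ on the $i$th of the other $m$ blocks. Let $\mathcal E$ be the event that $|Y_{ik_*}-\theta|\le r$ for at least $pm$ of them. By Hoeffding's inequality, $P(\mathcal E^c)\le\exp\{-2m(1-\delta-p)^2\}$.

We answer the query $(t,h)$ using multiplicative weights [Littlestone and Warmuth (1994)]. Put $s=17h$ and $\chi_{ik}=I[|Y_{ik}-t|\le2s]$. Let $w_{ik}\propto\prod_{j<i}(1+4L\chi_{jk})$, normalized so that $\sum_kw_{ik}=1$. With $\phi(x)=\max\{-1,\min(1,x)\}$, define

$$\Psi(u)=\sum_{i=1}^m\sum_kw_{ik}\,\phi\Bigl(\frac{u-Y_{ik}}{3s}\Bigr),\qquad\lambda=\frac m{816L}.$$

Answer yes if $\Psi(t-h)\le-\lambda$ and $\Psi(t+h)\ge\lambda$.

We claim that the answer is correct on $\mathcal E\cap\{|\Psi(\theta)|<\lambda\}$. Since $\Psi$ is nondecreasing, yes implies $|t-\theta|<h$. Conversely, suppose $h\ge h_*$ and $|t-\theta|\le h/2$. Then $\chi_{ik_*}=1$ for at least $pm$ blocks. The normalizing constants of the weights telescope, giving

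$$\prod_i\Bigl(1+4L\sum_kw_{ik}\chi_{ik}\Bigr)=\frac1K\sum_k\prod_i(1+4L\chi_{ik})\ge\frac{(4L)^{pm}}K\ge2^m.$$

By the inequality of arithmetic and geometric means, $\sum_{i,k}w_{ik}\chi_{ik}\ge m/(4L)$. So $\Psi$ has slope at least $m/(12Ls)=4\lambda/h$ on $[t-h,t+h]$. Both endpoints are at least $h/2$ from $\theta$, so the answer is yes. This proves the claim.

The vector $(Y_{ik}-\theta)_{k\le K}$ is symmetric about zero by (2.1), and the weights depend only on earlier blocks. Thus $\Psi(\theta)$ is a sum of $m$ martingale differences bounded by 1. Azuma's inequality gives

$$P\{|\Psi(\theta)|\ge\lambda\}\le2\exp\{-(\log m)^2/(2\cdot816^2)\}.$$

Summing over the $O(m^2\log^2m)$ queries in $\mathcal Q$ gives $o(m^{-2})$. Lemma A.4 completes the proof. □

PROOF OF THEOREM 4.1 AND COROLLARY 4.3. It suffices to prove the upper bounds for $A=1$.

(i) Here $\sigma^2\sim n/(8D)$ and $z_\delta^2\sim2D$, so Lemma A.2 gives $N^*\ge(4-o(1))n$. Also $B\sim2n$. For fixed $\eta>0$ and $N=\lceil(2+\eta)B\rceil$, the failure probability in (4.2) is eventually at most

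$$4\sqrt K(4\delta D)^{1+\eta/2}\le\delta.$$

This proves (i), and the same two bounds prove Corollary 4.3.

(ii) Write $l=\log\log3K$. Since $n\ge8D$, we have $\sigma^2\ge n/(32D)$. The ratio $z_\delta^2/D$ is bounded away from zero for $\delta\le1/4$, so Lemma A.2 shows that $N^*/n$ is bounded below by a positive constant.

Take $m=\lfloor c_1(\kappa-1)\rfloor$ with $c_1$ small. If $m\ge1$, then $m\le\log3K$, and $\log(12d^6\sqrt m)$ is at most an absolute multiple of $\log(1/\delta)+l$. Lemma A.3 then gives $N^*>mn$. Together these bounds give $N^*\ge c\kappa n$.

For the upper bound, note that $B\le4n$. Choose $\delta_0$ so that $4\delta D\le\sqrt\delta$ for $\delta\le\delta_0$.

First suppose $\delta\le\min(\delta_0,1/\log3K)$. The failure probability in (4.2) is at most $4\sqrt K\,\delta^{N/(4B)}$. This is at most $\delta$ once $N/B$ exceeds a constant times $1+\log K/\log(1/\delta)$, and the last quantity is at most $2\kappa$.

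Otherwise $\log(1/\delta)=O(l)$. Apply Lemma A.5 with $p=1/2$ and $m=\lceil C_1(1+\log K/l)\rceil=O(\kappa)$. For a large enough absolute $C_1$,

$$m^2\ge2\max(1/\delta_0,\log3K),\qquad\log L\le2l/C_1\le\log(\sqrt m/\log m).$$

The failure probability is then at most $m^{-2}+e^{-m/8}\le2m^{-2}\le\delta$.

(iii) Fix $\eta\in(0,1/2)$. Since $\log d=o(l)$, Lemma A.3 eventually applies with $m=\lfloor(2-\eta)\log K/l\rfloor$.

For the upper bound take $p=1-\eta$ and $m=\lceil(2+\eta)\log K/(pl)\rceil$ in Lemma A.5. Then $\log L\le l/(2+\eta)$, whereas $\log(\sqrt m/\log m)\sim l/2$. The failure probability is $O(m^{-2})$, which is eventually below $\delta=(\log K)^{-o(1)}$. Letting $\eta\to0$ gives (iii). □

## REFERENCES

BARBER, R. F., CANDÈS, E. J., RAMDAS, A. and TIBSHIRANI, R. J. (2021). Predictive inference with the jackknife+. *Ann. Statist.* **49** 486–507.

BICKEL, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10** 647–671.

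COMPTON, S. and VALIANT, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

DALALYAN, A. S., GOLUBEV, G. K. and TSYBAKOV, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. *Ann. Statist.* **34** 169–201.

FARAWAY, J. J. (1992). Smoothing in adaptive estimation. *Ann. Statist.* **20** 414–427.

FINNER, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* **20** 1893–1901.

GUAN, L. (2024). A conformal test of linear models via permutation-augmented regressions. *Ann. Statist.* **52** 2059–2080.

GUPTA, S., LEE, J. C. H. and PRICE, E. (2023). Finite-sample symmetric mean estimation with Fisher information rate. arXiv:2306.16573.

HAR-PELED, S. (2001). A replacement for Voronoi diagrams of near linear size. *Proc. 42nd IEEE Symp. Foundations of Computer Science* 94–103.

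HARTIGAN, J. A. (1969). Using subsample values as typical values. *J. Amer. Statist. Assoc.* **64** 1303–1317.

HARTIGAN, J. A. (1975). Necessary and sufficient conditions for asymptotic joint normality of a statistic and its subsample values. *Ann. Statist.* **3** 573–580.

HSIEH, D. and MANSKI, C. (1987). Monte Carlo evidence on adaptive maximum likelihood estimation of a regression. *Ann. Statist.* **15** 541–551.

JAECKEL, L. A. (1971). Some flexible estimates of location. *Ann. Math. Statist.* **42** 1540–1552.

JIN, K. (1992). Empirical smoothing parameter selection in adaptive estimation. *Ann. Statist.* **20** 1844–1874.

KUCHIBHOTLA, A. K., BALAKRISHNAN, S. and WASSERMAN, L. (2024). The HulC: Confidence regions from convex hulls. *J. Roy. Statist. Soc. Ser. B* **86** 586–622.

LANDAU, H. G. (1953). On dominance relations and the structure of animal societies. III. The condition for a score structure. *Bull. Math. Biophys.* **15** 143–148.

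LAVANCIER, F. and ROCHET, P. (2016). A general procedure to combine estimators. *Comput. Statist. Data Anal.* **94** 175–192.

LEPSKII, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

LITTLESTONE, N. and WARMUTH, M. K. (1994). The weighted majority algorithm. *Inform. and Comput.* **108** 212–261.

LOW, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* **25** 2547–2554.

MAMMEN, E. and PARK, B. U. (1997). Optimal smoothing in adaptive location estimation. *J. Statist. Plann. Inference* **58** 333–348.

STONE, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3** 267–284.

WANG, Q. and GAO, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
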